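# ReLU Propagation Is Exactly Minimax: Non-linearity in Graph Neural Networks under Structure Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) pass messages through non-linear activations, but it is unclear which statistical problem calls for them. Wei et al. found that a pair of ReLUs arises in one-hop joint MAP estimation on the contextual stochastic block model (CSBM). However, that rule does not minimize the node classification error, and their analysis stops at one layer. In this work, we identify a problem that deep ReLU propagation solves exactly. We allow the cross-class edges of a sparse CSBM to be rewired arbitrarily, provided that no node's number of such edges grows. For every depth, every average degree and every pair of equivalent attribute distributions, a ReLU network with explicit biases has the smallest worst-case error of all classifiers of that depth. Its decision rule is the only optimal one. The graph helps a GNN if and only if the total variation distance between the attribute distributions exceeds $q/p$, the ratio of the edge probabilities. Above this threshold and at large degree, deep ReLU networks are optimal among all classifiers, local or not. Two layers already match the Bayes error of the unshifted model, while linear propagation fails on almost every node. Below the threshold, we show that non-local classifiers have a second transition at $p=2q$.

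## 1 Introduction

Node classification is a basic use of GNNs. Linear propagation is often competitive on it [2], which raises the question of what the activations are for.

Wei, Yin, Jia, Benson and Li [1] studied this question on the two-class CSBM. They showed that maximizing the joint posterior of a node and its neighbors gives a graph convolution in which two ReLUs clip each neighbor's log-likelihood ratio. They also compared this layer with a linear one under a small shift of Gaussian attributes, and found that it transfers better when the attributes are informative.

Three questions remain. First, the rule that minimizes the error at a single node is sum-product, whose messages are smooth, so in what sense is ReLU optimal? Second, what happens beyond one hop? Third, what is the best that any model can do under distribution shift?

We answer them for shifts of the graph structure. The CSBM assumes that a link between classes leads to a *random* member of the other class. We drop this assumption and let it lead to any member. No node becomes less homophilic, and labels and attributes are unchanged. Informally, our conclusions are as follows.

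- At every depth, a ReLU network is exactly minimax, and its decision rule is unique (Thm. 1).
- If the attributes are less informative than an explicit threshold, no GNN beats a classifier that ignores the graph. Above it, one ReLU layer does. At large degree the deep ReLU network is then optimal among all classifiers (Thm. 2).
- Below the threshold, no classifier at all benefits from the graph when $p<2q$. When $p>2q$, a non-local one does at large degree (Thm. 3).
- Linear propagation and exact belief propagation can fail on almost every node where the ReLU network is almost perfect (Prop. 2).

### 1.1 More Related Works

Optimal architectures and the role of depth on the unshifted CSBM are studied in [10, 11, 12]. Our error criterion is the per-node worst case used to certify a given GNN [13]; we optimize it over all models. Robust aggregators are proposed in [15]. Gosch et al. [14] test GNNs on CSBMs with an attack that links a target to distant members of the other class. Our least favorable shift is a calibrated, recursive relative of that attack.

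Clipped likelihood ratios and least favorable distributions are due to Huber [3]; see also [4]. Each layer of our construction is Huber's one-step construction. The closest work on graphs is by Moitra, Perry and Wein [5], building on semirandom models [7]. Their strong adversary replaces the subtrees below label changes in a broadcast tree, and they show that recursive majority withstands it at high signal. Our shift is a graph version of that adversary, with attributes at every node. Hopkins and Li [6] study belief propagation with corrupted leaves, and [8, 9] give robust community detection algorithms for other corruption models. To our knowledge, the exact optimality of ReLU networks and the two thresholds found here are new.

Our proofs also use the local coupling and boundary conditioning of [16], a contraction argument in the spirit of [17], and a clean-up step in the style of [18].

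## 2 Preliminaries

**CSBM.** The labels $Y_u\in\{\pm1\}$, $u\in[n]$, are independent and uniform. Given the labels, the attributes $X_u\sim P_{Y_u}$ and the edges are independent. A *within-class* pair is an edge with probability $p=2a/n$, and a *cross-class* pair with probability $q=2b/n$. The constants $a>b>0$ are fixed as $n\to\infty$. We assume only that $P_+$ and $P_-$ are equivalent, that is, mutually absolutely continuous. Write
$$d=a+b,\quad r=\frac qp,\quad J=\log\frac pq,\quad \psi=\log\frac{dP_+}{dP_-},\quad \tau=\mathrm{TV}(P_+,P_-).$$
We set $\operatorname{sgn}(0)=1$. The best classifier that ignores the graph is $\operatorname{sgn}\psi(X_v)$, with error $\xi_0=(1-\tau)/2$.

**Structure shift.** Let $\mathcal S(G)$ be the set of graphs on $[n]$ that have the same within-class edges as $G$, and in which no node has more cross-class edges than it has in $G$.

**Robust error.** A classifier is a measurable map $f(G,X,v)\in\{\pm1\}$. It may depend on $n$ and on the model parameters. With $v$ uniform, its robust error is
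$$\xi(f)=\mathbb P\big(f(G',X,v)\ne Y_v\text{ for some }G'\in\mathcal S(G)\big).$$
Thus the shift may depend on the target node. Let $\xi^*$ be the infimum of $\limsup_n\xi(f_n)$ over all sequences of classifiers.

A classifier has *depth* $\ell$ if it depends only on the isomorphism class of the attributed ball of radius $\ell$ rooted at $v$. This covers GNNs with that receptive field, whatever their width, activation or attention mechanism.

**The limiting tree.** Let $\mathsf T_\ell$ be the law of the following labelled, attributed tree of depth $\ell$. The root has a uniform label. Each node above depth $\ell$ has $\mathrm{Poi}(a)$ children of its own label and $\mathrm{Poi}(b)$ children of the other label. The *observed tree* omits the labels.

The *cluster* $\mathcal C$ is the subtree joined to the root by within-class edges. It includes the label and attributes of its nodes and their numbers of cross-class children.

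## 3 Robust Inference and the Form of the Non-linearity

Consider first one hop. The attributes of the within-class neighbors of a positive node have intensity $aP_+$. A shift can add mass $b$ where it is most misleading. Huber's choice raises the intensity to $a\max(P_+,e^{-c}P_-)$, with $c$ fixed by the available mass. Doing the same for a negative node makes the log-ratio of the two intensities a clipped version of $\psi$. We now repeat this at every layer.

For $c=(c^-,c^+)\in[0,\infty)^2$, let
$$\phi(h;c)=\mathrm{ReLU}(h+c^-)-\mathrm{ReLU}(h-c^+)-c^-,$$
which clips $h$ to $[-c^-,c^+]$. The **ReLU network** computes
$$H^{(0)}_{u\to v}=\psi(X_u),\qquad H^{(j+1)}_{u\to v}=\psi(X_u)+\sum_{w\in\mathcal N_u\setminus\{v\}}\phi\big(H^{(j)}_{w\to u};c_j\big).\tag{1}$$
At depth $\ell$ it outputs $\operatorname{sgn}H_v^{(\ell)}$, where the last sum runs over all neighbors of $v$.

The biases come from a recursion on real random variables. Let $Z_0^\pm=\psi(X^\pm)$ with $X^\pm\sim P_\pm$, and set
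$$c_j^\pm=\min\Big\{c\ge0:\ \mathbb E\big(e^{-c}-e^{\mp Z_j^\pm}\big)_+\le r\Big\},\tag{2}$$
$$Z_{j+1}^\pm=\psi(X^\pm)+\sum_{i=1}^{A}\phi(Z_{j,i}^\pm;c_j)\mp Bc_j^\mp.\tag{3}$$
Here $A\sim\mathrm{Poi}(a)$, $B\sim\mathrm{Poi}(b)$, the $Z^\pm_{j,i}$ are copies of $Z_j^\pm$, and all variables on the right are independent. Put
$$\xi_\ell=\tfrac12\mathbb P(Z_\ell^+<0)+\tfrac12\mathbb P(Z_\ell^-\ge0).$$

We write $\bar c_j,\bar Z_j^\pm,\bar\xi_\ell$ for the same recursion started from $\bar Z_0^\pm=\pm\infty$. This corresponds to revealing the labels at depth $\ell$, and $\bar c_0^\pm=J$.

**Proposition 1 (Least Favorable Shift).** *For every $\ell$ there is a law $Q_\ell\ll\mathsf T_\ell$ with the following properties.*

1. *The cluster has the same law under $Q_\ell$ and $\mathsf T_\ell$.*
2. *Under $Q_\ell$, the log-likelihood ratio of the root label given the observed tree is $H^{(\ell)}$. Given the label $\pm$, it is distributed as $Z_\ell^\pm$. Hence the Bayes error is $\xi_\ell$.*
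3. *The biases satisfy $r\le e^{-c_\ell^\pm}\le r+2\xi_\ell$.*
4. *The laws of the observed tree under $Q_\ell$ and $\mathsf T_\ell$ are equivalent.*

*Properties 1–3 also hold for the barred quantities and a law $\bar Q_\ell$, when the labels at depth $\ell$ are observed.*

**Example 1 (Noisy Labels).** If $X_u$ is $Y_u$ flipped with probability $\epsilon\in(0,1/2)$, then $\tau=1-2\epsilon$ and $c_0^\pm=\big(\log\frac{1-\epsilon}{r+\epsilon}\big)_+$.

**Example 2 (Gaussian Attributes).** If $P_\pm=\mathcal N(\pm\mu,I)$, then $\psi(x)=2\mu^Tx$ and $\tau=2\Phi(\|\mu\|)-1$. The ReLUs are then the only non-linearity in (1).

**Remark 1.** The layer of [1] is the case $c^\pm=J$. By property 3, the minimax biases are at most $J$ and approach it as the incoming messages become reliable.

## 4 Main Results on Minimax Propagation

The link between trees and graphs is the following lemma. It says that rewiring can imitate any change of measure that preserves the cluster.

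**Lemma 1.** *Let $D\ge0$ be a bounded function of labelled trees of depth $\ell$, with $\mathbb E_{\mathsf T_\ell}[D\mid\mathcal C]\le1$. Let $D(G)$ be its value on the ball of radius $\ell$ around $v$, or $0$ if that ball is not a tree. Every sequence of classifiers, local or not, satisfies*
$$\xi(f_n)\ge\mathbb E\big[D(G)\,1\{f_n(G,X,v)\ne Y_v\}\big]-o(1).$$

**Theorem 1 (Exact Optimality).** *Fix any $a>b>0$, any equivalent $P_\pm$ and any $\ell\ge0$.*

- **I. Optimality.** *The robust error of the depth-$\ell$ ReLU network tends to $\xi_\ell$. Every sequence of depth-$\ell$ classifiers has $\liminf_n\xi(f_n)\ge\xi_\ell$.*
- **II. Uniqueness.** *If depth-$\ell$ classifiers satisfy $\xi(f_n)\to\xi_\ell$, then on the unshifted CSBM*
$$\mathbb P\big(f_n(G,X,v)\ne\operatorname{sgn}H_v^{(\ell)},\ H_v^{(\ell)}\ne0\big)\to0.$$

The lower bound uses only shifts that preserve every node's degree and homophily ratio. The upper bound holds for all of $\mathcal S(G)$.

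Next we ask when propagation helps, and whether non-local classifiers can do better. Define
$$\mathcal I=(\sqrt a-\sqrt b)^2,\qquad \rho=r^{-1}\sqrt{1-\tau^2}\,\exp\big(2/\sqrt r-\mathcal I\big).$$
Let $\xi^{\rm Bayes}$ be the lower limit, as $n\to\infty$, of the smallest ordinary error on the unshifted CSBM. Statements about large $d$ keep $r$ and $P_\pm$ fixed.

**Theorem 2 (When Propagation Helps).**

- **I. Limited Attribute Information.** *If $\tau\le q/p$, then $\xi_\ell=\xi_0$ for all $\ell$.*
- **II. Sufficient Attribute Information.** *If $\tau>q/p$, then $\xi_1<\xi_0$. Suppose also that $a\xi_1\le\frac12$ and $a\rho\le\frac12$. This holds for all large $d$, and at any given $a,b$ when $\tau$ is close to $1$. Then*
$$\xi^*\le\xi_{\ell+1}\le\xi^*+2^{-\ell}\qquad(\ell\ge1).$$
*Moreover, as $d\to\infty$,*
$$\xi_2=(1+o(1))\,\xi^{\rm Bayes}=e^{-(1+o(1))\mathcal I}.$$

So above the threshold, two ReLU layers on the worst-case graph do asymptotically as well as any algorithm on the clean graph. Below it, no GNN of fixed depth can use the graph. The next theorem determines whether locality is to blame.

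**Theorem 3 (Beyond Message Passing).**

- **I. Weak Homophily.** *If $\tau<q/p$ and $p<2q$, then $\xi^*=\xi_0$ at every degree. Moreover, fix $\delta\in(1-r,\min\{r,1-\tau\})$. There is a single random $G'\in\mathcal S(G)$, chosen independently of the target and the classifier, on which every classifier errs on an expected fraction at least $\delta/2-o(1)$ of the nodes.*
- **II. Strong Homophily.** *If $\tau>0$, $p>2q$ and $d$ is large, then $\xi^*=\lim_\ell\bar\xi_\ell\le e^{-\Omega(d)}$. This value is approached by a non-local initialization followed by ReLU layers.*

At large degree, the three theorems give the following picture.

| Regime | Best error at depth $\ell$ | Best error of any classifier |
|---|---|---|
| $\tau>q/p$ | $\xi_\ell$, exponentially small for $\ell\ge1$ | $\lim_\ell\xi_\ell$ |
| $\tau<q/p$ and $p<2q$ | $\xi_0$ | $\xi_0$ |
| $0<\tau\le q/p$ and $p>2q$ | $\xi_0$ | $\lim_\ell\bar\xi_\ell$, exponentially small |

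Finally, we compare with the usual propagation rules.

**Proposition 2 (Other Propagation Rules).** *Let $P_\pm=\mathcal N(\pm\mu,I)$ with $\mu\neq0$.*

- **I. Linear Models.** *Apply a fixed non-constant polynomial of the adjacency matrix, degree-normalized or not, to $\psi(X)$ and threshold the result. The robust error is at least $1-e^{-b}-o(1)$.*
- **II. Models Tuned to the Unshifted Graph.** *In (1), use either the sum-product message $m(h)=\log\frac{ae^h+b}{be^h+a}$ or the max-product message $m(h)=\phi(h;(J,J))$ in every layer. For every $r$, there is an interval of $\|\mu\|$ with $\tau>r$ on which the limiting robust error at each fixed depth $\ell\ge1$ tends to $1$ as $d\to\infty$.*

**Remark 2 (Attribute Shift).** In Example 2, suppose each attribute may also be moved by distance at most $t<\|\mu\|$. This includes the small rotations of the means considered in [1]. Theorem 1 then holds with $\mu$ replaced by $(1-t/\|\mu\|)\mu$.

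**Remark 3 (Dense Graphs).** The threshold persists when $d/\log n\to\infty$, with $r$ and $P_\pm$ fixed. If $\tau>r$, then with high probability one ReLU layer classifies all nodes correctly under all shifts. If $\tau<r$ and $p<2q$, the single-shift conclusion of Theorem 3.I holds.

## 5 Conclusion

ReLU propagation is the exact answer to a natural question: how should a node use its neighborhood when cross-class links cannot be assumed random? The answer has the same form at every depth. It needs attributes more informative than $q/p$, and at large degree it then loses asymptotically nothing to the shift.

Our results concern two homophilic classes with random within-class edges. More classes, shifts of only some cross-class edges, and the value of $\xi^*$ outside the ranges of Theorems 2 and 3 remain open.

## Appendix A. Preliminaries

We use two standard facts.

**Local convergence** [16]. The labelled, attributed ball of fixed radius $\ell$ around $v$ converges to $\mathsf T_\ell$ in total variation. Balls around finitely many uniform nodes are asymptotically disjoint and independent.

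The same holds jointly for the two sides of finitely many uniform cross-class edges, with the root labels prescribed. Indeed, conditioning on the presence of given edges leaves the other edges unchanged, and the number of cross-class edges concentrates.

**Simplicity of a random pairing** [19]. Give the two sides of a bipartite graph degrees $(s_i)$ and $(t_j)$, each with sum $M$ and maximum $o(M^{1/4})$. A uniform pairing of the half-edges has no repeated edge with probability
$$\exp\Big(-\frac{\sum_is_i(s_i-1)\sum_jt_j(t_j-1)}{2M^2}+o(1)\Big).\tag{4}$$

## Appendix B. Proof of Proposition 1

Let $Q_0=\mathsf T_0$ and suppose that $Q_j$ has been built. Let $Q_j^\pm$ be its laws given the root label, and $O_\pm$ the corresponding laws of the observed tree. Put $\tau_j=\mathrm{TV}(O_+,O_-)=1-2\xi_j$.

By property 2, the expectation in (2) is the mass of the measure $(e^{-c}O_\pm-O_\mp)_+$. It is continuous in $c$, equals $\tau_j$ at $c=0$, and decreases to $0$. We define probability measures $R_\pm\ll O_\pm$ in two cases.

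If $\tau_j>r$, equality holds in (2), and we set
$$R_\pm=r^{-1}\big(e^{-c_j^\pm}O_\pm-O_\mp\big)_+.$$
If $\tau_j\le r$, then $c_j^\pm=0$, and we set
$$R_\pm=r^{-1}(O_\pm-O_\mp)_++\Big(1-\frac{\tau_j}r\Big)\frac{O_+\wedge O_-}{1-\tau_j}.$$

Under $Q^\pm_{j+1}$, the root has an attribute from $P_\pm$ and $\mathrm{Poi}(a)$ subtrees from $Q_j^\pm$. It also has $\mathrm{Poi}(b)$ subtrees from $Q_j^\mp$ reweighted by $dR_\mp/dO_\mp$. All of these are independent. By induction, $Q_{j+1}\ll\mathsf T_{j+1}$ and the law of the cluster is unchanged.

The observed subtrees form a Poisson process with intensity $\Lambda_\pm=aO_\pm+bR_\mp$. In the first case,
$$\Lambda_+=a\max(O_+,e^{-c_j^-}O_-),\qquad\Lambda_-=a\max(O_-,e^{-c_j^+}O_+).$$
In the second case $\Lambda_+=\Lambda_-$. Since $\log(dO_+/dO_-)=H^{(j)}$, both cases give
$$\log(d\Lambda_+/d\Lambda_-)=\phi(H^{(j)};c_j).$$
The two intensities have the same mass $d$. So the log-likelihood ratio of the whole observed tree is $\psi(X)+\sum\phi(H^{(j)};c_j)=H^{(j+1)}$.

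The message equals $-c_j^-$ almost surely under $R_-$, and $c_j^+$ under $R_+$. Hence $H^{(j+1)}$ has the law (3). This proves property 2.

The mass of $(e^{-c}O_\pm-O_\mp)_+$ is $e^{-c}$ minus the mass of $e^{-c}O_\pm\wedge O_\mp$. It therefore lies in $[e^{-c}-2\xi_j,\,e^{-c}]$, which gives property 3 in the first case. In the second case, property 3 reads $r\le1\le r+1-\tau_j$, which is true.

For property 4, suppose that the four observed laws at depth $j$, for the two labels and the two models, are equivalent. Then so are the four finite intensities, hence the four Poisson laws, and hence the observed laws at depth $j+1$.

For $\bar Q_\ell$, the construction starts from mutually singular $O_\pm$. Then $\bar c_0^\pm=J$ and $R_\pm=O_\pm$, and the same formulas apply. In particular, $\bar Q_1=\mathsf T_1$. ∎

## Appendix C. Proof of Lemma 1

Let $E$ be the event that $f_n$ misclassifies $v$ on some graph with the same within-class edges and the same degrees as $G$. Then $\mathbb P(E)\le\xi(f_n)$, and $E$ contains the event $\{f_n(G,X,v)\ne Y_v\}$.

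Call a cross-class edge $uw$ a *slot* if $u$ is joined to $v$ by fewer than $\ell$ within-class edges. For each slot, independently choose a uniform cross-class edge $u'w'$, written so that $Y_{u'}=Y_u$. Call the choice *generic* if

- no chosen edge is a slot,
- all the nodes $w,w'$ are distinct, and
- none of the pairs $uw',u'w$ is an edge.

For a generic choice, replace each $uw,u'w'$ by $uw',u'w$, and record $u'w$ as the choice for the new slot $uw'$. Otherwise do nothing.

This map is an involution on pairs of a graph and a choice. It preserves the numbers of slots and of cross-class edges, so it preserves probability given $(X,Y,v)$. The switched graph therefore has the same conditional law as $G$. The switch also preserves degrees and within-class edges, so it does not change $E$.

Make $N$ independent choices, giving graphs $G^{(1)},\dots,G^{(N)}$. Then
$$\mathbb E[D(G)1\{f_n\ne Y_v\}]\le\mathbb E[D(G)1_E]=\mathbb E\Big[1_E\cdot\frac1N\sum_{i=1}^ND(G^{(i)})\Big].$$

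The number of slots is tight. By local convergence, all choices are generic with high probability, and they attach independent fresh trees to the slots. So the $N$ balls around $v$ converge jointly in total variation to $N$ samples of $\mathsf T_\ell$ that share $\mathcal C$ and are independent given it.

In that limit, the average of $D$ has conditional mean at most $1$ and conditional variance at most $\|D\|_\infty^2/N$. The right side is thus at most $\mathbb P(E)+\|D\|_\infty/\sqrt N+o(1)$. Let $n\to\infty$ and then $N\to\infty$. ∎

## Appendix D. Proof of Theorem 1

**Upper bound.** Suppose $Y_v=+1$; the other case is symmetric. Let $B_u$ be the cross-class degree of $u$ in $G$. On positive nodes, define *lower scores* by $\underline H^{(0)}_{u\to x}=\psi(X_u)$ and
$$\underline H^{(j+1)}_{u\to x}=\psi(X_u)+\sum_{w\in\mathcal N_u\setminus\{x\},\ Y_w=+1}\phi\big(\underline H^{(j)}_{w\to u};c_j\big)-c_j^-B_u.\tag{5}$$

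The function $\phi(\cdot\,;c_j)$ is nondecreasing and at least $-c_j^-$, and $-c_j^-\le0$. By induction, $H_v^{(\ell)}\ge\underline H_v^{(\ell)}$ on every $G'\in\mathcal S(G)$. By local convergence, $\underline H_v^{(\ell)}$ converges in total variation to $Z_\ell^+$. So the robust error is at most $\xi_\ell+o(1)$.

**Lower bound.** Let $D=dQ_\ell/d\mathsf T_\ell$. Property 1 gives $\mathbb E[D\mid\mathcal C]=1$. Apply Lemma 1 to $D\wedge K$, use local convergence, and let $K\to\infty$. For classifiers of depth $\ell$, this gives
$$\xi(f_n)\ge Q_\ell(f_n\ne Y_v)-o(1).$$
By property 2,
$$Q_\ell(f_n\ne Y_v)=\xi_\ell+\mathbb E_{Q_\ell}\Big[\big|\tanh(H^{(\ell)}/2)\big|\,1\{f_n\ne\operatorname{sgn}H^{(\ell)}\}\Big].$$
This proves I.

If $\xi(f_n)\to\xi_\ell$, the last expectation tends to zero. By property 4, the unshifted observed law restricted to $\{H^{(\ell)}\ne0\}$ is absolutely continuous with respect to $|\tanh(H^{(\ell)}/2)|\,Q_\ell$. This proves II. ∎

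**Proof of Remark 2.** Moving each $X_u$ by $-tY_u\mu/\|\mu\|$ produces the CSBM with the smaller mean, so the lower bound and uniqueness apply to that model. The same move minimizes every $Y_u\psi(X_u)$. Since (5) is monotone in the values $\psi(X_u)$, the upper bound applies too. ∎

## Appendix E. Proof of Theorem 2

We first extend the lower bound to non-local classifiers.

**Lemma E.1.** *Every sequence of classifiers satisfies $\liminf_n\xi(f_n)\ge\bar\xi_\ell$ for all $\ell$. Also $\xi^{\rm Bayes}\ge\bar\xi_1$.*

*Proof.* Reveal $G$, $X$ and the labels of all nodes at distance at least $\ell$ from $v$. Suppose that the ball is a tree with $s$ nodes, and let $n_\pm$ be the class sizes.

The posterior of the hidden labels is proportional to the tree posterior given the labels at depth $\ell$, times a factor $1-p$ or $1-q$ for each non-edge at a hidden node. As the hidden labels vary, the logarithm of this extra product changes by $O\big(s(|n_+-n_-|+s)/n\big)$, which tends to zero in probability.

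Write $\bar O$ for the observed tree with its depth-$\ell$ labels. For bounded $D\ge0$, it follows that
$$\mathbb E[D(G)1\{f_n\ne Y_v\}]\ge\mathbb E_{\mathsf T_\ell}\min_y\mathbb E_{\mathsf T_\ell}\big[D\,1\{Y_v=y\}\mid\bar O\big]-o(1).$$
Take $D=(d\bar Q_\ell/d\mathsf T_\ell)\wedge K$ and apply Lemma 1. As $K\to\infty$, the expectation on the right tends to the Bayes error $\bar\xi_\ell$ of $\bar Q_\ell$. Taking $D=1$ and $\ell=1$ gives the second claim. ∎

Next we show that the network forgets a few wrong labels at the boundary.

**Lemma E.2.** *Suppose that $a\bar\xi_j\le\frac12$ for all $j$ and $a\rho\le\frac12$. Let $U_0=-\infty$ with probability $e_0\le1/a$, and $U_0=+\infty$ otherwise. Define $U_j$ by the recursion (3) for the label $+$, with biases $\bar c_j$. Then*
$$\mathbb P(U_\ell<0)\le\mathbb P(\bar Z^+_\ell<0)+e_0(a\rho)^\ell.$$
*The mirror statement holds for the label $-$ and the event $\{U_\ell\ge0\}$.*

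*Proof.* Let $e_j=\mathbb P(U_j<J)$. By property 3, $\bar c_j^\pm\le J$ and
$$\mathbb E\,e^{-\phi(U_j;\bar c_j)/2}\le\sqrt{r+2\bar\xi_j}+\frac{e_j}{\sqrt r}\le\sqrt r+\frac{\bar\xi_j+e_j}{\sqrt r}.$$
We also have $\mathbb Ee^{-\psi(X^+)/2}\le\sqrt{1-\tau^2}$ and $a\sqrt r+b/\sqrt r-d=-\mathcal I$. If $ae_j\le1$, Markov's inequality and the Poisson generating function give
$$\mathbb P(U_{j+1}<2J)\le e^J\sqrt{1-\tau^2}\,\exp\Big(-\mathcal I+\frac{a(\bar\xi_j+e_j)}{\sqrt r}\Big)\le\rho.\tag{6}$$
In particular $ae_{j+1}\le1$, so (6) holds for every $j$.

Build $U_j$ and $\bar Z_j^+$ on the same tree, so that $U_j\le\bar Z_j^+$. Call a node of height $j$ *affected* if $U_j\ne\bar Z_j^+$ and $U_j<J$, and let $\delta_j$ be the probability of this. An unaffected node has the same message and the same sign in both recursions.

An affected node must therefore have an affected child. Its score without that child is below $2J$, because messages are at least $-J$. The Mecke formula for Poisson processes and (6) give
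$$\delta_{j+1}\le a\,\delta_j\,\mathbb P(U_{j+1}<2J)\le a\rho\,\delta_j.$$
Since $\delta_0=e_0$, the lemma follows. ∎

**Case I.** If $\tau\le r$, then $c_0^\pm=0$, so $Z_1^\pm$ has the law of $Z_0^\pm$. The claim follows by induction.

**Case II.** Now $c_0^\pm>0$. Under $Q_1$, the root has independent Poisson numbers of messages equal to $c_0^+$ and to $-c_0^-$, both with positive mean. So $H^{(1)}$ is nonzero and disagrees with $\operatorname{sgn}\psi(X_v)$ with positive probability. Hence $\xi_1<\xi_0$.

Bounding the Bayes error by the Hellinger affinity gives
$$\xi_1\le\exp\Big(-\tfrac12\int\big(\sqrt{d\Lambda_+}-\sqrt{d\Lambda_-}\big)^2\Big)=e^{-\kappa d}.\tag{7}$$
Here $\kappa>0$, because the first-layer measures $\Lambda_\pm/d$ are distinct and do not depend on $d$. Since $\mathcal I$ is proportional to $d$, both hypotheses hold for large $d$. They also hold at fixed $a,b$ as $\tau\to1$, since $\xi_1\le(1-\tau)/2$.

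Lemma E.1 and Theorem 1 give $\bar\xi_j\le\xi^*\le\xi_1$, so Lemma E.2 applies. Consider the following classifier of depth $\ell+1$. It computes $H^{(1)}_{w\to u}$, replaces it by $\pm\infty$ according to its sign, and then runs $\ell$ layers with biases $\bar c_0,\dots,\bar c_{\ell-1}$.

Its lower scores, defined as in (5), converge to the variables of Lemma E.2 with $e_0\le2\xi_1$. By Theorem 1, its robust error is at least $\xi_{\ell+1}-o(1)$. Therefore
$$\bar\xi_\ell\le\xi^*\le\xi_{\ell+1}\le\bar\xi_\ell+2\xi_1(a\rho)^\ell.\tag{8}$$
This proves the first display of II.

Finally, $\bar Z_1^+=\psi(X^+)+J(A-B)$. Fix an integer $k\ge0$ with $P_+(\psi<kJ)>0$. Stirling's formula for the event $\{A=\lfloor\sqrt{ab}\rfloor,\ B=A+k\}$ gives $\bar\xi_1\ge e^{-\mathcal I-o(d)}$. Also $\bar\xi_1\le\rho$, by (6) and its mirror image.

By (7) and (8), $\xi_2-\bar\xi_1=O(d\,e^{-\kappa d-\mathcal I})=o(\bar\xi_1)$. Since $\bar\xi_1\le\xi^{\rm Bayes}\le\xi_2$, the proof is complete. ∎

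## Appendix F. Proof of Theorem 3

### F.1 Weak homophily

We plant a second labelling that explains the data exactly as well as the true one.

**The second labelling.** The stated interval for $\delta$ is nonempty, and each $\delta$ in it satisfies $\max(\delta,1-\delta)<r$ and $\delta<1-\tau$. Independently for each node, set $Y'_u=-Y_u$ with probability
$$\theta_u\min\{1,e^{-Y_u\psi(X_u)}\},\qquad\theta_u=\frac\delta{1-\tau},$$
and set $Y_u'=Y_u$ otherwise. For both signs $y$,
$$\mathbb P(Y_u=y,\ Y_u'=-y,\ X_u\in dx)=\tfrac12\theta_u\,(P_+\wedge P_-)(dx).$$
So the law of $(X,Y,Y')$ is symmetric in $Y$ and $Y'$.

Let $G^*$ contain each pair $uw$ with $Y_u=Y_w$ or $Y_u'=Y_w'$ independently with probability $p$, and no other pairs. The symmetry persists. So every classifier satisfies
$$\mathbb P\big(f(G^*,X,v)\ne Y_v\big)\ge\tfrac12\mathbb P(Y_v\ne Y_v')=\tfrac12\theta_v(1-\tau).\tag{9}$$

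**The coupling.** We now couple $G^*$ with $G$ so that $G^*\in\mathcal S(G)$ with high probability. Use the same within-class edges for both graphs.

Given its number $M=(1+o(1))bn/2$ of edges, the cross-class part of $G$ is obtained by drawing $M$ independent uniform endpoints in each class, pairing them, and conditioning on simplicity. Before this conditioning, the probability (4) converges in probability to the constant $e^{-b^2/2}$. So the conditioning changes the law of the degree sequences by $o(1)$ in total variation. We may thus assume that the cross-class degrees of $G$ count independent uniform endpoints.

Let $V_{yy'}=\{u:Y_u=y,\ Y_u'=y'\}$. The cross-class edges of $G^*$ join $V_{++}$ to $V_{-+}$, and $V_{+-}$ to $V_{--}$. Each of these two bipartite graphs can be generated exactly by drawing a Poisson number of edges with independent uniform endpoints and merging repeats. The rate per pair is $-\log(1-p)$.

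With high probability, each group then needs $(1+o(1))a\delta(1-\delta)n/2$ endpoints. It holds at least $(1-o(1))b\min(\delta,1-\delta)n/2$ endpoints of $G$. The second number is larger, because $\max(\delta,1-\delta)<r$.

Given their numbers, the endpoints of $G$ in each group are independent and uniform. Use the first of them as the endpoints of $G^*$. Then no node has more cross-class edges in $G^*$ than in $G$.

**Conclusion.** Let $G'=G^*$ when the coupling succeeds, and $G'=G$ otherwise. Then (9) gives the error $\delta/2-o(1)$ for a single shift.

For the robust error, set $\theta_v=1$ at the target only. Changing one node affects neither the symmetry nor the counts above, and (9) gives $\xi(f_n)\ge\xi_0-o(1)$. The classifier $\operatorname{sgn}\psi(X_v)$ attains $\xi_0$. ∎

### F.2 Strong homophily

Put $\gamma=(a-2b)/(9d)>0$ and fix $0<\epsilon<\min\{\tau/7,\gamma/300\}$. Let $W_0$ be the set of nodes with within-class degree below $a-\gamma d$ or cross-class degree above $b+\gamma d$ in $G$. Let $N(S)$ be the set of nodes with at least $\gamma d$ within-class neighbors in $S$. For large $d$, the following hold with high probability.

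(a) $|W_0|\le e^{-\Omega(d)}n$.

(b) If $T$ is a subset of a class containing at least half of it, then fewer than $\epsilon n$ nodes of that class outside $T$ have at most $b+\gamma d$ neighbors in $T$.

(c) $|N(S)|\le|S|/2$ whenever $|S|\le3\epsilon n$.

Property (a) follows from Poisson tails and the law of large numbers.

For (b), each node outside $T$ has at least $a/2-o(1)$ neighbors in $T$ in expectation, and $a/2=b+4.5\gamma d$. A given pair of sets violates (b) with probability $e^{-\Omega(\epsilon dn)}$, and there are at most $4^n$ pairs.

A violation of (c) gives a set of $s\le6\epsilon n$ nodes spanning at least $\gamma ds/8$ edges. The probability of this is at most
$$\sum_{1\le s\le6\epsilon n}\Big[\frac{en}s\Big(\frac{8es}{\gamma n}\Big)^{\gamma d/8}\Big]^s=o(1).$$

**Step 1: a rough labelling.** Given $G'$, find $z\in\{\pm1\}^n$ with $|\sum_uz_u|\le\epsilon n$ such that all but $\epsilon n$ nodes have at most $b+\gamma d$ neighbors of the opposite $z$-sign. By (a), $Y$ qualifies.

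Apply (b) to the $z$-majority in each class. Together with the balance condition, it shows that any such $z$ differs from $Y$ or from $-Y$ on at most $3\epsilon n$ nodes. Choose the global sign so that $\sum_uz_u\operatorname{sgn}\psi(X_u)\ge0$. Since $n^{-1}\sum_uY_u\operatorname{sgn}\psi(X_u)\to\tau>6\epsilon$, this selects the labelling close to $Y$.

**Step 2: confining the errors.** Let $W_{t+1}=W_0\cup N(W_t)$. These sets increase, and $|W_t|\le2|W_0|$ by (c). Let $W$ be obtained from $W_0$ by repeatedly adding any node with at least $2\gamma d$ within-class neighbors in the current set. Then $W\subseteq\bigcup_tW_t$.

Update $z$ by a majority vote of the neighbors in $G'$. Let $S$ be the current set of errors. A node outside $W\cup N(S\setminus W)$ has fewer than $3\gamma d$ wrong within-class neighbors. It therefore gets at least $a-4\gamma d$ correct votes and at most $b+4\gamma d$ wrong ones, and is labelled correctly.

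By (c), each round at least halves $|S\setminus W|$. After $\lceil\log_2n\rceil$ rounds, all errors lie in $W$, whatever the shift. With Lemma E.1, this gives $\bar\xi_j\le\xi^*\le e^{-\Omega(d)}$ for all $j$.

**Step 3: the exact value.** Treat these labels as scores $\pm\infty$ and run $\ell$ ReLU layers with biases $\bar c_j$. To apply Lemma E.2, we replace $W$ by a locally defined set.

A node of $W\setminus W_{t+1}$ has at least $2\gamma d$ within-class neighbors in $W$ and fewer than $\gamma d$ in $W_t$. So it lies in $N(W\setminus W_t)$. By (c), $|W\setminus W_{t+1}|\le|W\setminus W_t|/2$, and hence
$$|W\setminus W_{t+1}|\le|W_{t+1}\setminus W_t|.$$
The left side is nonincreasing in $t$, and the right sides sum to at most $n$. Thus $|W\setminus W_t|\le n/t$.

Ball sizes have bounded second moments. By Cauchy–Schwarz, the ball of radius $\ell$ around $v$ meets $W\setminus W_t$ with probability $O_{d,\ell}(t^{-1/2})+o(1)$.

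In the limiting within-class tree, call a node *$0$-bad* if it has fewer than $a-\gamma d$ within-class children or more than $b+\gamma d$ cross-class children. Call it *$(t+1)$-bad* if it is $0$-bad or has at least $\gamma d-1$ within-class children that are $t$-bad. By induction, every node of $W_t$ is $t$-bad.

The nodes at depth $\ell$ are $t$-bad independently of each other and of the tree above them. Their common probability $\pi_t$ satisfies $\pi_0\le e^{-\Omega(d)}$ and
$$\pi_{t+1}\le\pi_0+\mathbb P\big(\mathrm{Poi}(a\pi_t)\ge\gamma d-1\big).$$
For large $d$, induction gives $\pi_t\le1/a$ for all $t$.

Apply Lemma E.2 with $e_0=\pi_t$, and let $n\to\infty$ and then $t\to\infty$. We obtain $\bar\xi_\ell\le\xi^*\le\bar\xi_\ell+2^{-\ell}$. ∎

**Proof of Remark 3.** Let $\tau>r$ and $Y_v=+1$. The one-layer lower score is $\psi(X_v)+\sum_{u\ne v}\zeta_u$ with independent terms. Each satisfies $\mathbb Ee^{-\zeta_u/2}=1-\kappa d/n$, with $\kappa$ as in (7). So $v$ is misclassified under some shift with probability at most $e^{-\kappa d(n-1)/n}$. The same holds for $Y_v=-1$, and a union bound finishes the first claim.

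For the second claim, use $G^*$ from F.1. With high probability, all its cross-class degrees are at most $(1+o(1))a\max(\delta,1-\delta)$, and all those of $G$ are at least $(1-o(1))b$. So $G^*\in\mathcal S(G)$, and (9) applies. ∎

## Appendix G. Proof of Proposition 2

For a fixed classifier $f$ of depth $\ell$, let $g=\mathsf T_\ell(f\ne Y_v\mid\mathcal C)$. Apply Lemma 1 with $D=\min\{K,1\{f\ne Y_v\}/g\}$ on $\{g>0\}$ and $D=0$ elsewhere. Letting $K\to\infty$ gives
$$\liminf_n\xi(f)\ge\mathbb P(g>0).\tag{10}$$

**Case I.** Let the polynomial have degree $k\ge1$, so that $f$ has depth $k+1$. On a tree, every node at distance $k$ has a nonzero coefficient.

Suppose that the root has a cross-class child. Given $\mathcal C$, with positive probability there is a node at distance $k$ in that child's subtree. Its value of $\psi$ has full support given everything else, so $g>0$. The root has such a child with probability $1-e^{-b}$, and (10) applies.

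**Case II.** Both messages are odd, continuous and nondecreasing, with limits $\pm J$. Therefore
$$\mathbb E\,m(\psi(X^+))=\int_{\psi>0}m(\psi)\,d(P_+-P_-)<J\tau.$$
By continuity in $\|\mu\|$, we have $\mathbb E\,m(\psi(X^+))<rJ$ on an interval where $\tau$ is slightly larger than $r$.

For a positive root, the lower scores obey $U_0=\psi(X^+)$ and $U_{j+1}=\psi(X^+)+\sum_{i\le A}m(U_{j,i})-JB$. By the law of large numbers, $U_1\to-\infty$ in probability as $d\to\infty$. Then $\mathbb E\,m(U_1)\to-J$, and by induction $U_\ell\to-\infty$ for each $\ell\ge1$.

Given a cluster with $U_\ell<0$, with positive probability all its cross-class children send messages so close to $-J$ that the root's score is negative. So $g>0$ on $\{U_\ell<0\}$. Negative roots are symmetric, and (10) completes the proof. ∎
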